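# How Many Deals Must a Stochastic Packing Market Notify?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a stochastic packing market, each potential deal uses at most $k$ elements and materializes independently with a known probability. A planner notifies some deals in advance and then executes a disjoint collection of those that materialize. Golovin showed that few notifications suffice to retain an $\Omega(1/k)$ fraction of the expected optimum. We determine how many are needed in the worst case to retain a $1-\varepsilon$ fraction, when $k\ge3$ and $\varepsilon$ is small.

Suppose that all deals have probability $p\le 1/2$ and that parallel deals are allowed. With arbitrary payoffs, the answer is $\exp(\Theta(k\log k/\varepsilon))/p$ notifications per element, for $\varepsilon$ below both an absolute constant and $1/\ln k$. With unit payoffs and fixed $k$, it is $\varepsilon^{-(2k-2)\pm o(1)}/p$. Thus payoffs make sparsification exponentially more expensive, already for $k=3$.

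Consequently, if a lost deal costs a $\rho$ fraction of its payoff, then as $\rho\to0$ the optimal plan forfeits in the worst case a $\Theta(k\log k/\log(1/\rho))$ fraction of the market's value. With unit payoffs the fraction is $\rho^{1/(2k-1)\pm o(1)}$. Our upper bounds are existence theorems. Under a standard type of complexity assumption, no deterministic polynomial time algorithm attains them in all markets.

**Categories and Subject Descriptors:** F.2.2 [Analysis of Algorithms]: Nonnumerical Algorithms and Problems; G.2.2 [Graph Theory]: Hypergraphs

**General Terms:** Algorithms, Economics, Theory

**Keywords:** Stochastic Set Packing, Sparsification, Containers, Induced Matchings, Assignment Testers

## 1. INTRODUCTION

A market whose participants may back out has to overbook. The more deals it proposes, the better the allocation it can build from those that are accepted. But proposals are costly, and an accepted deal that is then cancelled disappoints someone. A market designer would therefore like to know how much overbooking is needed to run at nearly full efficiency.

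Consider a freight exchange in which a deal joins a shipment, a driver and a vehicle. The exchange proposes several deals to each participant, waits for the replies, and executes a valuable disjoint collection of the accepted deals. Can it get within one percent of the value of proposing everything, with a number of proposals per participant that does not grow with the market? If so, what does it cost to halve the remaining loss?

Golovin [21] introduced a model for such questions. A *market of rank $k$* has a finite ground set $V$ and a finite collection $\mathcal D$ of *deals*, each a nonempty subset of $V$ of size at most $k$. We allow *parallel* deals, which use the same elements. Deal $S$ has a payoff $w(S)>0$ and a compensation cost $c(S)$, and it materializes independently with probability $p(S)$.

In the Stochastic Packing-Market Planning problem (SPMP), we notify a set $H\subseteq\mathcal D$ and see which of its deals materialize. We then execute a *packing* of them, that is, a collection of disjoint deals. We earn the payoffs of the executed deals and pay compensation for the other materialized deals of $H$.

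Let $\mathcal E(H)$ be the expected maximum weight of a packing among the materialized deals of $H$. Call $H$ an *$\varepsilon$-sparsifier* if $\mathcal E(H)\ge(1-\varepsilon)\mathcal E(\mathcal D)$. We measure its size in two ways:
$$\operatorname{load}(H):=\max_{v\in V}\sum_{S\in H:\,v\in S}p(S),\qquad \operatorname{vol}(H):=\sum_{S\in H}p(S)w(S).$$
If all probabilities equal $p$, load $D$ means maximum degree $D/p$. The volume controls the compensation paid.

**Our Contributions.**

1. *Arbitrary payoffs.* Every market of rank $k\ge2$ has an $\varepsilon$-sparsifier of load $k^{O(k/\varepsilon)}$, for $\varepsilon\le1/2$ (Theorem 3.2). Our main result is that load $k^{\Omega(k/\varepsilon)}$ is necessary for all $k\ge3$ and $\varepsilon\le\min\{\varepsilon_0,1/\ln k\}$, where $\varepsilon_0$ is an absolute constant (Theorem 4.1).
2. *Unit payoffs.* For fixed $k\ge3$, the optimal worst-case load is $\varepsilon^{-(2k-2)\pm o(1)}$ as $\varepsilon\to0$ (Theorems 3.1 and 5.1).
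3. *Compensation.* These bounds determine, for $k\ge 3$, how fast the optimal SPMP profit approaches $\mathcal E(\mathcal D)$ in the worst case as compensation costs vanish (Theorem 6.1).
4. *Running time.* For $k=3$ and some constant $\varepsilon$, no deterministic polynomial time algorithm always finds an $\varepsilon$-sparsifier of bounded load, unless coNP has nondeterministic circuits of quasi-polynomial size (Theorem 6.2).

The upper bounds allow arbitrary probabilities. The lower bounds on load hold for every uniform probability $p\le1/2$. They use parallel deals only to make the probabilities uniform, and need none if the probabilities may be $1/2$ and $1$.

### 1.1 Related Work.

Golovin [21] gave a plan that earns $\Omega(\mathcal E(\mathcal D)/k)$ when $c\le w$. For uniform $p$ he also constructed subhypergraphs of degree $\lceil1/p\rceil$ that lose a factor $4k$ times an LP rounding factor. Blum et al. [7] and Maehara and Yamaguchi [25] studied stochastic set packing with few queries. Dughmi, Kalayci and Patel [15] studied sparsifiers for general packing constraints. For general $k$-set packing the guarantees in these papers are $O(1/k)$, and we know of no published $1-\varepsilon$ guarantee with bounded degree for $k\ge3$.

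Much more is known for graphs. Behnezhad, Derakhshan and Hajiaghayi [5] obtained the first $1-\varepsilon$ sparsifier, and conjectured that degree $\operatorname{poly}(1/\varepsilon p)$ suffices. After progress by Azarmehr et al. [2], Behnezhad [4] proved this for unweighted graphs with degree $O(\varepsilon^{-4}\log(1/\varepsilon)/p)$, along with further refinements and a lower bound of $\Omega(1/\varepsilon p)$. Derakhshan, Ghasemi and Yu [13] achieved degree $O_\varepsilon(1/p)$ for weighted graphs. Our main result shows that the analogue of the conjecture fails for weighted sets of size three, even at $p=1/2$.

Our upper bound uses fingerprints and containers in the sense of [3, 24, 29]. Its sampling step is in the spirit of Clarkson [10] and of Park and Pham [27]. Concentration of the optimum is also central to the vertex cover sparsifier of van den Brand et al. [9]. Splitting weights into bands follows Gupta and Peng [22].

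Our lower bounds use Ruzsa–Szemerédi graphs [28], built from spheres and inner products as in [6, 17, 19]. Assadi, Khanna and Li [1] identified these graphs as a barrier for stochastic matching. Dell and Marx [11] used selector gadgets to prove kernel lower bounds for exact set packing. We need selectors that also constrain approximately optimal packings. We build them from Dinur's assignment testers [14] by the classical reductions of [16, 26].

**Notations and Conventions.** The random set of materialized deals is $R$. The maximum weight of a packing in $X$ is $\nu(X)$, so $\mathcal E(H)=\mathbf E[\nu(R\cap H)]$. For a set $X$ of deals we write $p(X):=\sum_{S\in X}p(S)$ and $p^X:=\prod_{S\in X}p(S)$, and $V(X)$ is the union of its deals. We assume $k\ge2$ and $\mathcal E(\mathcal D)>0$. Hidden constants are absolute unless stated otherwise.

## 2. LOCATING THE OPTIMAL PACKING

We show that a few deals of the optimal packing determine a small set that contains all the others. Those few deals reveal little about $R$, so one such set can be chosen in advance. We need two known facts. The first holds because $\nu$ is self-bounding when payoffs are at most one.

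**FACT 2.1** (Boucheron, Lugosi and Massart [8]). *Suppose all payoffs are at most 1, $\mathcal E(H)\le\mu$, and $0<\eta\le1$. Each of the events $\nu(R\cap H)\ge\mathcal E(H)+\eta\mu$ and $\nu(R\cap H)\le\mathcal E(H)-\eta\mu$ has probability at most $e^{-\eta^2\mu/3}$.*

**FACT 2.2** (Frankl [18], Kalai [23]). *Let $(A_i,U_i)$, $1\le i\le t$, be pairs of disjoint sets with $|A_i|\le x$ and $|U_i|\le y$, where $x,y$ are integers. If $A_i\cap U_j\ne\emptyset$ whenever $i<j$, then $t\le\binom{x+y}{x}$.*

In this section $G$ is a market with payoffs in $[1/\Lambda,1]$. We fix $\mu\ge\mathcal E(G)$ and put $m:=2\Lambda\mu$. Number the deals. Order packings by weight, breaking ties by the sum of $2^i$ over the indices $i$ of their deals. In this strict order, replacing part of a packing by a better packing disjoint from the rest improves the whole.

Call a packing $P\subseteq X$ *undominated in $X$* if there is a set $U$ of at most $km$ elements such that $P$ avoids $U$ and is the best packing of $|P|$ deals of $X$ that does so. Deleting deals of $X\setminus P$ preserves this property. If the best packing $M$ of $X$ has at most $m$ deals, then every $P\subseteq M$ is undominated in $X$, with $U=V(M\setminus P)$.

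**LEMMA 2.3.** *Let $a\ge1$ be an integer and let $g\ge e(1+2m/a)$. The number of undominated packings of at most $a$ deals in a set $X$ is*

*(i) at most $(2g^k)^a$;*

*(ii) at most $(ezg^{k-1}/a)^a$, if $z\ge a$ and all deals of $X$ meet some set $Z$ of at most $z$ elements.*

**PROOF.** List the undominated packings of one cardinality from best to worst as $P_1,P_2,\dots$, with witnesses $U_1,U_2,\dots$. If $i<j$, then $V(P_i)$ meets $U_j$. By Fact 2.2 the list has length at most $(e(1+m/a))^{ka}\le g^{ka}$. There are $a+1\le2^a$ cardinalities, which proves (i).

For (ii), choose in every deal an *anchor* that lies in $Z$. A packing has at most $(ez/a)^a$ possible anchor sets $A$. Packings with the same $A$ have the same cardinality, and their witnesses avoid $A$. We may therefore apply Fact 2.2 to the pairs $(V(P_i)\setminus A,U_i)$. This bounds their number by $(e(1+\frac{km}{(k-1)a}))^{(k-1)a}\le g^{(k-1)a}$. ∎

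**LEMMA 2.4.** *Let $\mathcal C\subseteq G$, $Q\ge8$ and $0<\eta\le1$, and let $a\ge10$ be an integer with $12a\ln Q\le\eta^2\mu$. Suppose every $X\subseteq\mathcal C$ has at most $Q^a$ undominated packings of at most $a$ deals. Then there is $\mathcal C'\subseteq\mathcal C$ with*
$$p(\mathcal C')\le10\,aQ\ln Q\qquad\text{and}\qquad\mathcal E\big((G\setminus\mathcal C)\cup\mathcal C'\big)\ge\mathcal E(G)-3\eta\mu .$$

**PROOF.** Put $j:=\lceil3\ln Q\rceil$ and $L:=10Q\ln Q$. Then $jQ\le e^{j-2}$ and $ejQ\le L\le Q^3$. Below, $P$ ranges over packings of at most $a$ deals of $\mathcal C$.

*Step 1: a fixed family of likely packings.* Let $Y$ contain each $S\in\mathcal C$ independently with probability $p(S)/j$. Define
$$\varphi(P):=\Pr[P\text{ is undominated in }P\cup Y].$$
The expected number of $P\subseteq Y$ that are undominated in $Y$ is $\sum_Pj^{-|P|}p^P\varphi(P)$. Hence $\sum_Pp^P\varphi(P)\le(jQ)^a$. The family $\mathcal B:=\{P:\varphi(P)\ge e^{-a}\}$ therefore satisfies
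$$\sum_{P\in\mathcal B}p^P\le L^a. \tag{2.1}$$

Couple $j$ independent copies of $Y$ with $R$, deal by deal, so that their union lies in $R\cap\mathcal C$. If $P\subseteq R$ is undominated in $R\cap\mathcal C$, then it is undominated in $P\cup Y$ for every copy $Y$. The latter events depend only on deals outside $P$. So the probability that $P\subseteq R$ is undominated in $R\cap\mathcal C$ is at most $p^P\varphi(P)^j$, and
$$\Pr[\text{some }P\notin\mathcal B\text{ is undominated in }R\cap\mathcal C]\le e^{-a(j-1)}(jQ)^a\le e^{-a}. \tag{2.2}$$

*Step 2: containers.* For $T\subseteq\mathcal C$ with $|T|\le a$, let
$$\Phi(T):=\sum_{P\in\mathcal B:\ |P|=a,\ P\supseteq T}p^{P\setminus T}.$$
For $|T|<a$ we have $\sum_{S\in\mathcal C\setminus T}p(S)\Phi(T\cup\{S\})=(a-|T|)\Phi(T)$. For such $T$, define
$$C(T):=\{S\in\mathcal C\setminus T:\ \Phi(T\cup\{S\})\ge\Phi(T)/L\}$$
if $\Phi(T)>0$, and $C(T):=\emptyset$ otherwise. The identity gives $p(C(T))\le aL$.

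Suppose all subsets of a set $F$ of size at most $a$ lie in $\mathcal B$. We claim that $F\subseteq T\cup C(T)$ for some $T\subseteq F$ with $|T|<a$. If $|F|<a$, take $T=F$. Otherwise $\Phi$ is positive on all subsets of $F$ of size at most $a$. If the claim failed, we could start from $\emptyset$ and add $a$ deals of $F$ in turn, each dividing $\Phi$ by more than $L$. By (2.1) we would reach an $a$-set $P\in\mathcal B$ with $\Phi(P)<1$. But $\Phi(P)=1$ for such a set.

*Step 3: choosing one container.* Let $H_T:=(G\setminus\mathcal C)\cup C(T)$. This set is disjoint from $T$, so the event $T\subseteq R$ is independent of $R\cap H_T$. By (2.1) and Fact 2.1, except with probability $L^ae^{-\eta^2\mu/3}\le e^{-\eta^2\mu/12}$,
$$\nu(R\cap H_T)\le\mathcal E(H_T)+\eta\mu\quad\text{for all }T\in\mathcal B\text{ with }|T|<a\text{ and }T\subseteq R. \tag{2.3}$$

We have $a\ge10$ and $\eta^2\mu\ge240$. So some outcome $R$ satisfies (2.3), avoids the event in (2.2), and has $|\nu(R)-\mathcal E(G)|\le\eta\mu$. Its best packing $M$ has weight at most $2\mu$, and thus at most $m$ deals. All subsets of $M\cap\mathcal C$ of size at most $a$ are then undominated in $R\cap\mathcal C$, and so lie in $\mathcal B$. Step 2 gives $T\subseteq M$ with $T\in\mathcal B$, $|T|<a$ and $M\setminus T\subseteq H_T$. Therefore
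$$\mathcal E(G)-\eta\mu\le\nu(R)\le a+\nu(R\cap H_T)\le a+\mathcal E(H_T)+\eta\mu .$$
Since $a\le\eta\mu$, we can take $\mathcal C':=C(T)$. ∎

## 3. SPARSIFICATION RESULTS

We first treat payoffs of bounded ratio. Each application of Lemma 2.4 halves our bound on the number of elements with too much load.

**THEOREM 3.1.** *There is an absolute constant $C$ with the following property. Let $0<\varepsilon\le1/2$, and let $\mathcal D$ be a market of rank $k$ whose payoffs differ by a factor of at most $\Lambda$. Then $\mathcal D$ has an $\varepsilon$-sparsifier of load at most $D$ and volume at most $14\Lambda D\,\mathcal E(\mathcal D)$, where*
$$D\le(\Lambda/\varepsilon^2)^{k-1}\big(Ck\ln(k\Lambda/\varepsilon)\big)^{3k}.$$

**PROOF.** Scale the payoffs into $[1/\Lambda,1]$ and let $\mu:=\mathcal E(\mathcal D)$. For a small absolute constant $c_0$, set
$$\delta:=\frac{c_0\,\varepsilon^2}{k\ln^3(k\Lambda/\varepsilon)},\quad g:=\frac{14\Lambda}{\delta},\quad\ell:=1+k\ln g,\quad\eta:=\frac{\varepsilon}{8(1+\log_2g)}.$$
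Since $\ln g=O(\ln(1/c_0)\ln(k\Lambda/\varepsilon))$, we can choose $c_0$ so that $24\delta\ell\le\eta^2$. Let $D:=56k\ell g^{k-1}$, which satisfies the stated bound. Call an element *overloaded* if the deals containing it have total probability above $D$.

Suppose first that $\mu\ge10/\delta$, and let $a:=\lceil\delta\mu\rceil\le2\delta\mu$. Then $g\ge e(1+2m/a)$ and $12a\ell\le\eta^2\mu$. We keep $\mu$ fixed while deleting deals. For $i=0,\dots,\lfloor\log_2g\rfloor$, put
$$z_i:=ag/2^i\ge a,\qquad Q_i:=ez_ig^{k-1}/a.$$
Note that $Q_i\ge8$ and $\ln Q_i\le\ell$.

In round $i$ we apply Lemma 2.4 to the current market with $Q=Q_i$. In round 0, $\mathcal C$ consists of all deals, and Lemma 2.3(i) supplies the hypothesis. In round $i\ge1$, at most $z_i$ elements are overloaded, by induction. We let $\mathcal C$ consist of the deals meeting them and use Lemma 2.3(ii). In both cases
$$p(\mathcal C')\le28z_ig^{k-1}\ell=z_iD/2k.$$
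An element that is still overloaded has all its remaining deals in $\mathcal C'$. So at most $z_i/2$ such elements remain, which completes the induction.

After the last round fewer than $a$ elements are overloaded. Deleting all their deals costs at most $a\le\eta\mu$. The total loss is at most $(3(1+\log_2g)+1)\eta\mu\le\varepsilon\mu/2$. Round 0 already reduced the volume to at most $z_0D/2k\le7\Lambda D\mu$.

For general $\mu$, apply this to the disjoint union of sufficiently many copies of $\mathcal D$. Let $H_i$ be the part of the result in copy $i$. The two nonnegative quantities
$$\frac{\mu-\mathcal E(H_i)}{\varepsilon\mu}\qquad\text{and}\qquad\frac{\operatorname{vol}(H_i)}{14\Lambda D\mu}$$
each have average at most $1/2$ over $i$. So for some $i$ both are at most 1. ∎

**THEOREM 3.2.** *For $0<\varepsilon\le1/2$, every market of rank $k$ has an $\varepsilon$-sparsifier of load $k^{O(k/\varepsilon)}$ and volume $k^{O(k/\varepsilon)}\mathcal E(\mathcal D)$.*

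**PROOF.** Let $\mu:=\mathcal E(\mathcal D)$ and $\Gamma:=(4k)^{3/\varepsilon}$. Draw $\xi$ uniformly from $[0,1)$ and put $\tau_i:=\Gamma^{i+\xi}$ for $i\in\mathbb Z$. Let *band* $\mathcal D_i$ consist of the deals with $2k\tau_i\le w(S)<\tau_{i+1}$. Give these deals the reduced payoff $w'(S):=w(S)-k\tau_i$. Deals in no band are discarded and have $w'(S):=0$. Write $\mathcal E'$ for expected packing weight under $w'$.

Each deal loses in expectation at most a fraction
$$\frac{\ln2k}{\ln\Gamma}+\int_{\log_\Gamma2k}^{1}k\Gamma^{-y}\,dy\le\frac{\ln4k}{\ln\Gamma}=\frac\varepsilon3$$
of its payoff. By splitting the optimal packing among the bands, we can fix $\xi$ so that $\sum_i\mathcal E'(\mathcal D_i)\ge(1-\varepsilon/3)\mu$.

Given one packing in each band, merge them from the lowest band upward. A deal of band $i$ evicts at most $k$ earlier deals, each of payoff below $\tau_i$. It therefore raises the true weight by at least its reduced payoff. So for any $H_i\subseteq\mathcal D_i$,
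$$\mathcal E\Big(\bigcup_iH_i\Big)\ge\sum_i\mathcal E'(H_i). \tag{3.1}$$
In particular, $\sum_i\mathcal E'(\mathcal D_i)\le\mu$.

Apply Theorem 3.1 to each band, with payoffs $w'$, ratio $\Gamma$ and error $\varepsilon/3$. Each result has load at most $D_1=k^{O(k/\varepsilon)}$. By (3.1) their union $H$ has $\mathcal E(H)\ge(1-2\varepsilon/3)\mu$. Since $w\le2w'$ in the bands, $\operatorname{vol}(H)\le28\Gamma D_1\mu$.

It remains to limit the number of bands at each element $v$. Let $x_v$ be the largest $x$ such that the deals of $H$ at $v$ with payoff at least $x$ have total probability at least 1. Put $x_v:=0$ if there is no such $x$. Then $\sum_vx_v\le k\operatorname{vol}(H)$.

Let $\gamma:=84k\Gamma D_1/\varepsilon$, and for every $v$ delete the deals at $v$ with payoff below $x_v/\gamma$. Any packing loses at most $\sum_vx_v/\gamma\le\varepsilon\mu/3$. The deals at $v$ with payoff above $x_v$ have total probability below 1. The other surviving deals at $v$ lie in at most $2+\log_\Gamma\gamma$ bands. The load is thus at most $1+(2+\log_\Gamma\gamma)D_1=k^{O(k/\varepsilon)}$. ∎

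## 4. THE MAIN LOWER BOUND

The exponential dependence on $1/\varepsilon$ in Theorem 3.2 comes from the width of the bands. We now show that it cannot be avoided.

**THEOREM 4.1.** *There are absolute constants $\varepsilon_0,c_1>0$ with the following property. For all $k\ge3$, $0<\varepsilon\le\varepsilon_0$ and $0<p\le1/2$, there is a market of rank $k$ with all probabilities equal to $p$ in which every $\varepsilon$-sparsifier has load at least $D$ and volume at least $D\,\mathcal E(\mathcal D)$, where*
$$\ln D=c_1\,\frac{k\ln k}{\varepsilon}\cdot\frac{\ln(1/\varepsilon)}{\ln(1/\varepsilon)+\ln\ln k}.$$
*In particular, $D=k^{\Omega(k/\varepsilon)}$ if also $\varepsilon\le1/\ln k$.*

In the market we construct, a few very valuable deals act as random bits. Trees of ever cheaper deals broadcast these bits, and each level of the trees adds the same total weight while multiplying their reach. A selector then makes any good packing leave free the vertices of one induced matching, named by the bits. A planner who does not know the bits must notify many of the matchings.

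We use two kinds of bundles of parallel deals of probability $p$. A *sure deal* is a bundle so large that the expected total payoff of all absent sure deals is at most $1/100$. A *coin* is the smallest bundle that is present with probability $\theta\ge1/4$. Since $p\le1/2$, we have $\theta\le5/8$.

### 4.1 A Robust Selector

**FACT 4.2** (Dinur [14, §9]; see also [20]). *There is an absolute constant $c_2>0$ with the following property. A Boolean circuit of size $z$ with $N\le z$ inputs can be converted in polynomial time into at most $z\operatorname{polylog}z$ constraints. Each constraint involves $O(1)$ variables, taken from the inputs and from auxiliary variables over a fixed alphabet. Every accepted input extends to an assignment satisfying all constraints. If an input is at Hamming distance $h$ from the set of accepted inputs, then every extension violates at least a $c_2h/N$ fraction of the constraints.*

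**LEMMA 4.3.** *Let $\mathcal A$ be a nonempty family of subsets of $[N]$, recognized by a circuit of size $z\ge N$. There are integers $J\ge1$ and $K=O(JN)$, with $JN\le z\operatorname{polylog}z$, and a family of sets of size at most 3, called the selector, with the following properties. Its ground set has $O(JN)$ elements, including $K$ hubs and a set $[N]\times[J]$ of ports. Each set contains exactly one hub. Moreover:*

*(a) For each $A\in\mathcal A$, some packing of $K$ sets avoids $A\times[J]$.*

*(b) For each packing of $K-\Delta$ sets, there is $A\in\mathcal A$ such that at most $\Delta$ ports outside $A\times[J]$ are uncovered.*

*The selector can be built from the circuit in polynomial time.*

We call the uncovered ports in (b) *stray*.

**PROOF.** Suppose Fact 4.2 produces $m_0$ constraints, which we call tests. Let $J:=\lceil m_0/N\rceil$. Repeat all tests equally often, until their number is at least $JN/c_2$ and still $O(JN)$. An input at distance $h$ from $\mathcal A$ now violates at least $Jh$ tests under every extension. For each port $(i,j)$, add a *port constraint* that reads input $i$ and accepts both values.

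Give each constraint private copies of its variables. Join the copies of each variable by a multigraph of constant degree and edge expansion at least 2, and put an equality constraint on every edge. Let $K=O(JN)$ be the total number of constraints. Create a hub for each of them.

For each constraint and each assignment to its copies that satisfies it, create a set containing the constraint's hub. Whenever two of these assignments disagree on a common copy, add a new element to both sets. Put each port into the set for value 0 of its port constraint. All sets have size $O(1)$. An assignment that extends the indicator of $A$ and satisfies all tests gives the packing in (a).

For (b), suppose the uncovered hubs belong to $\Delta_1$ tests, $\Delta_2$ port constraints and $\Delta_3$ equalities. The packing assigns consistent values to some copies. Extend these values arbitrarily, and give each variable the most common value among its copies.

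Every other value is held by at most half of the copies. By expansion, the number of dissenting copies is at most the number of violated equalities, which is at most $\Delta_3$. Say $d_1$ dissenting copies belong to tests and $d_2$ to port constraints.

The decoded assignment violates at most $\Delta_1+d_1$ tests. Its input part $A'$ is therefore within distance $(\Delta_1+d_1)/J$ of some $A\in\mathcal A$. At most $\Delta_2+d_2$ ports outside $A'\times[J]$ are uncovered. So at most $\Delta_1+d_1+\Delta_2+d_2\le\Delta$ ports outside $A\times[J]$ are uncovered.

Finally we reduce the set size. Take a set $\{y_0,x_1,\dots,x_l\}$ with hub $y_0$ and $l\ge3$. Introduce new hubs $y_1,\dots,y_{l-1}$ and new elements $f_1,\dots,f_{l-1}$. Replace the set by the *pieces*
$$\{y_0,x_1,f_1\},\ \{y_1,x_2,f_2\},\ \dots,\ \{y_{l-1},x_l\}$$
and the *fillers* $\{f_i,y_i\}$ for $1\le i<l$. Increase $K$ to count the new hubs. Property (a) persists: use all pieces of each chosen set and all fillers of each other set.

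Given a packing of the new sets, keep the original sets all of whose pieces it contains, where an unreplaced set is its own only piece. If it contains the first piece of a set but not all pieces, then one of that set's new hubs is uncovered. The resulting packing thus misses no more hubs than the given one, and covers only ports that the given one covers. So (b) persists. ∎

### 4.2 Induced Matchings

**LEMMA 4.4.** *Let $\sigma\ge12^4$ be an integer, let $d\ge8$ be even, and put*
$$n:=2(2d\sigma^2)^d,\qquad s:=n/8\sigma^2,\qquad b:=\lfloor(d/2)\log_2\sigma\rfloor .$$
*There are $2^b$ matchings $M_u$ on a common set of $n$ vertices, each with $s$ edges, such that for $v\ne u$ no edge of $M_v$ lies inside $V(M_u)$.*

**PROOF.** At least $\sigma^d/d\sigma^2$ vectors of $[\sigma]^d$ share one squared norm $\alpha$. The number of integer vectors of squared norm below $d$ is at most $e^d(\sum_{i\in\mathbb Z}e^{-i^2})^d\le6^d$. So we can greedily choose $(\sigma/6)^d/d\sigma^2\ge\sigma^{d/2}$ vectors of squared norm $\alpha$ at pairwise squared distance at least $d$. Keep $2^b$ of them. Distinct kept vectors satisfy $0\le\langle u,v\rangle\le\alpha-d/2$.

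Let $q:=2d\sigma^2$, and take a left and a right copy of $\mathbb Z_q^d$. Fix $u$. By averaging, there is a shift $\beta_u$ such that at least $s$ points $x$ have *phase* $(\langle x,u\rangle-\beta_u)\bmod q$ in $[0,d/2)$. For the lexicographically first $s$ such points, let $M_u$ join $x$ on the left to $x+u$ on the right.

The right ends of $M_u$ have phase in $[\alpha,\alpha+d/2)$, and $\alpha+d/2\le q$. If $x$ is a left end of $M_u$ and $v\ne u$, then $x+v$ has phase in $[0,\alpha)$. So $x+v$ is not a right end of $M_u$. ∎

### 4.3 The Market

We choose $\sigma$ and $d$ later. Index the matchings of Lemma 4.4 by $u\in\{0,1\}^b$. Let $h:=\lceil s/b\rceil$, so that $s\le bh\le2s$. Let $[N]$ consist of the $n$ vertices together with $[b]\times\{0,1\}\times[h]$. Let $\mathcal A$ consist of the sets
$$A_u:=V(M_u)\cup\{(i,u_i,y):i\in[b],\ y\in[h]\}.$$
We have $N=O(n)$ and $2^b\le n$, so a circuit of size $O(n^2)$ recognizes $\mathcal A$. Take the selector of Lemma 4.3 and put $W:=Js$. Then $J\le n^{O(1)}$ and $K=O(\sigma^2W)$.

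Make $\kappa:=\lfloor k/3\rfloor$ disjoint copies of the selector, called *layers*. Together they have $B:=\kappa b$ *bit positions*. Each position has $Jh$ ports for value 0 and $Jh$ ports for value 1. Put $\omega:=Jh/\kappa$, so that $W\le B\omega\le2W$, and put $\lambda:=1+\lceil\log_k(Jh)\rceil$. The market has four types of deals.

1. *Selector deals.* For each hub, choose in every layer a set containing that layer's copy of the hub. Each union obtained in this way is a sure deal of payoff 22.
2. *Trade deals.* Choose $j\in[J]$ and, in every layer, an edge $f$ of one of the matchings. The union over the layers of the port pairs $f\times\{j\}$ is a sure deal of payoff 1. Its *label* in $\{0,1\}^B$ lists the indices of the $\kappa$ matchings used.
3. *Singletons.* Each value-0 port of a bit position is a sure deal of payoff $1/\kappa$.
4. *Tree deals.* For each bit position, take a rooted tree with at most $k-1$ children per node and $Jh$ leaves, all at depth $2\lambda$. This is possible because $(k-1)^2\ge k$. Each tree edge is a new element, and each node is the deal consisting of its incident edges. Each leaf also contains its own value-1 port of the position. The payoff of a node is $2/\kappa$ times the number of leaves in its subtree. The root is a coin, and all other nodes are sure deals.

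Every deal has size at most $k$. Let $r\in\{0,1\}^B$ record which roots are present in $R$.

### 4.4 Analysis

Define
$$I(r):=22K+W+\sum_{i=1}^B(2\lambda+1+r_i)\,\omega .$$

**LEMMA 4.5.** *If all sure deals are present, some packing in $R$ has weight $I(r)$. Every packing in $R$ has weight at most $I(r)$. A packing in $R$ also has weight at most $I(r)-W/20+Y$, where $Y$ counts its trade deals whose labels are within Hamming distance $B/10$ of $r$.*

**PROOF.** Consider the tree of position $i$. Its contribution to a packing is $2/\kappa$ times the sum, over all root-to-leaf paths, of the number of chosen nodes on the path. A path has $2\lambda+1$ nodes, and adjacent nodes intersect. So a path has at most $\lambda+1$ chosen nodes, with equality only if both ends are chosen. The contribution is thus at most
$$2\lambda\omega+(2r_i/\kappa)\cdot(\text{number of chosen leaves}). \tag{4.1}$$
The odd levels give $2\lambda\omega$ and use no ports. The even levels give $(2\lambda+2)\omega$ if $r_i=1$ and the value-1 ports are free.

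For the first claim, apply Lemma 4.3(a) in each layer, with the index given by that layer's $b$ bits of $r$. This gives $K$ selector deals. For every $j\in[J]$, the free matchings combine into $s$ disjoint trade deals. At position $i$, use the singletons and the odd levels if $r_i=0$, and the even levels if $r_i=1$. The total weight is $I(r)$.

Now take any packing, with $K-\Delta$ selector deals. Lemma 4.3(b) yields an index in each layer, with at most $\Delta$ stray ports in that layer. Let $u\in\{0,1\}^B$ be the concatenation of these indices.

A stray port adds at most $2/\kappa$ to the singletons or to the bound (4.1). So the singletons and trees together contribute at most
$$\sum_i\big(2\lambda+(1-u_i)+2r_iu_i\big)\omega+2\Delta=\sum_i(2\lambda+1+r_i)\omega-\omega\operatorname{dist}(u,r)+2\Delta .$$
If the packing has $X$ trade deals, its weight is therefore at most
$$I(r)-W+X-20\Delta-\omega\operatorname{dist}(u,r). \tag{4.2}$$

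In each layer, a trade deal either uses a stray port or, by Lemma 4.4, uses an edge of the matching named by $u$. Looking at one layer gives $X\le W+\Delta$. So (4.2) is at most $I(r)$, and it is at most $I(r)-W/20$ if $\operatorname{dist}(u,r)>B/20$.

Suppose instead that $\operatorname{dist}(u,r)\le B/20$. A trade deal not counted by $Y$ has a label at distance more than $B/20$ from $u$. It disagrees with $u$ in more than $\kappa/20$ layers, and it uses a stray port in each of them. There are at most $\kappa\Delta$ stray ports, so $X\le Y+20\Delta$. Now (4.2) is at most $I(r)-W+Y$. ∎

**PROOF OF THEOREM 4.1.** By Lemma 4.5,
$$\mathbf E[I(r)]-W/100\le\mathcal E(\mathcal D)\le\max_rI(r)=O\big((\sigma^2+\log_kn)W\big).$$
Let $x:=(\ln k)/\varepsilon$. Choose $\sigma:=\lceil\varepsilon^{-1/4}\rceil$ and $d:=2\lfloor c_3x/\ln x\rfloor$, for a small absolute constant $c_3$. Then $\ln n=O(d\ln x)=O(c_3x)$, so $\varepsilon\,\mathcal E(\mathcal D)=O((\sqrt\varepsilon+c_3)W)$. Fix $c_3$, and then $\varepsilon_0$, so that $\varepsilon\,\mathcal E(\mathcal D)\le W/100$ and so that $\sigma$ and $d$ exceed suitably large constants.

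Let $H$ be an $\varepsilon$-sparsifier, and let $H'$ consist of its copies of trade deals. The bits of $r$ are independent, and each differs from any prescribed value with probability at least $1/4$. By Hoeffding's inequality, $r$ is within distance $B/10$ of a given label with probability at most $e^{-B/25}$. Since $r$ is independent of the trade deals, Lemma 4.5 gives
$$\mathbf E[I(r)]-W/50\le\mathcal E(H)\le\mathbf E[I(r)]-W/20+e^{-B/25}p(H').$$
Hence $p(H')\ge e^{B/25}W/40$.

Every trade deal contains one of the $Jn=8\sigma^2W$ vertex ports of the first layer. Also $W\ge100\,\varepsilon\,\mathcal E(\mathcal D)$. It follows that
$$\operatorname{load}(H)\ge\frac{e^{B/25}}{320\sigma^2},\qquad\frac{\operatorname{vol}(H)}{\mathcal E(\mathcal D)}\ge\varepsilon\,e^{B/25}.$$
We have $B=\Omega(kd\ln(1/\varepsilon))$, so both bounds exceed $e^{B/50}$ once $d$ is large. Substituting the value of $d$ proves the theorem. ∎

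## 5. UNIT PAYOFFS

For unit payoffs and fixed $k$, Theorem 3.1 gives load $\varepsilon^{-(2k-2)}\operatorname{polylog}(1/\varepsilon)$. We now show that this exponent is optimal. The idea is that about $n^{k-1}$ alternative packings, each of about $n$ deals, can share $n$ elements. The luckiest of them beats the average by about $\sqrt n$, and this gain matters when $\varepsilon\approx n^{-1/2}$.

**THEOREM 5.1.** *Fix $k\ge3$. For every $0<p\le1/2$ and every sufficiently small $\varepsilon>0$, there is a market of rank $k$, with unit payoffs and all probabilities equal to $p$, in which every $\varepsilon$-sparsifier has load at least $D$ and volume at least $D\,\mathcal E(\mathcal D)$. Here $D=\varepsilon^{-(2k-2)+o(1)}$ as $\varepsilon\to0$, uniformly in $p$.*

**PROOF.** Fix an integer $d\ge2k$ and let $\sigma:=\lfloor\varepsilon^{-1/(d/2+k)}\rfloor$. In this proof, asymptotics are as $\sigma\to\infty$ with $k$ and $d$ fixed. Let $\Sigma\subseteq[\sigma]^d$ be the set of vectors with the most common squared norm $\alpha$. Then $t:=|\Sigma|^{k-1}\ge\sigma^{(d-2)(k-1)-o(1)}$.

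Take $k$ copies $V_0,\dots,V_{k-1}$ of $[2\sigma]^d$. For $u=(u^1,\dots,u^{k-1})\in\Sigma^{k-1}$ and $\beta\in[d\sigma^2]^{k-1}$, let
$$A_{u,\beta}:=\{x\in V_0:\langle x,u^i\rangle=\beta_i\text{ for all }i\}\ \cup\ \bigcup_{i\ge1}\{y\in V_i:\langle y,u^i\rangle=\beta_i+\alpha\}.$$
Put $s:=\lceil\sigma^d/(d\sigma^2)^{k-1}\rceil$. For each $u$, choose $s$ points $x\in[\sigma]^d$ with the same vector $\beta(u)$ of inner products $\langle x,u^i\rangle$. Let $M_u$ consist of the corresponding $k$-sets $(x,x+u^1,\dots,x+u^{k-1})$, with one point in each copy.

The family $M_u$ is a packing inside $A_{u,\beta(u)}$. If a member of $M_v$ lies inside $A_{u,\beta}$, then $\langle v^i,u^i\rangle=\alpha$ for all $i$, which forces $v=u$.

Add to each $A_{u,\beta}$ a subset of $O(\log\sigma)$ extra elements that encodes $(u,\beta)$. The resulting family is recognized by a circuit of size $\sigma^{d+o(1)}$, which checks the encoding and then checks each point by computing inner products. Lemma 4.3 gives a selector with $K\le\sigma^{d+o(1)}$.

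Our market consists of the selector's sets, as sure deals, and a coin $f\times\{1\}$ for each member $f$ of each $M_u$. All payoffs are 1.

Given $H$, let $X_u$ count the coins of $M_u$ that have a copy in $R\cap H$. A packing with $K-\Delta$ selector sets has at most $\Delta$ coins that use stray ports, and its other coins belong to a single $M_u$. Hence $\nu(R\cap H)\le K+\max_uX_u$. Equality holds if $H=\mathcal D$ and all sure deals are present.

Let $\Psi(t')$ be the expected maximum of $t'$ independent $\operatorname{Bin}(s,\theta)$ variables. For $t'=s^{\Theta(1)}$, the standard moderate deviation estimate for the binomial distribution gives
$$\Psi(t')=\theta s+(1+o(1))\sqrt{2\theta(1-\theta)s\ln t'}, \tag{5.1}$$
uniformly for $\theta\in[1/4,5/8]$. We have $\mathcal E(\mathcal D)\ge K+\Psi(t)-1$. We also have $\mathcal E(\mathcal D)\le K+s\le\sigma^{d+o(1)}$, and therefore
$$\varepsilon\,\mathcal E(\mathcal D)\le\sigma^{d/2-k+o(1)}=o(\sqrt s).$$

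Let $H'$ consist of the copies of coins in $H$, and suppose $p(H')\le t^{1-1/d}s$. At most $8t^{1-1/d}$ indices $u$ then have $\mathbf E[X_u]\ge\theta s/2$, and their $X_u$ are dominated by independent $\operatorname{Bin}(s,\theta)$ variables. Every other $X_u$ exceeds $\theta s$ with probability $e^{-\Omega(s)}$. The maximum of $t':=\lceil8t^{1-1/d}\rceil$ such binomials is below $\theta s$ with probability $e^{-\Omega(t')}$. Thus $\mathcal E(H)\le K+\Psi(t')+o(1)$. By (5.1), $H$ loses $\Omega(\sqrt{s\ln t})$, and so it is not an $\varepsilon$-sparsifier.

Every $\varepsilon$-sparsifier therefore has $p(H')>t^{1-1/d}s$. The coins lie on $O(\sigma^d)$ elements, and $\mathcal E(\mathcal D)\le\sigma^{d+o(1)}$. So both $\operatorname{load}(H)$ and $\operatorname{vol}(H)/\mathcal E(\mathcal D)$ are at least
$$t^{1-1/d}s\,\sigma^{-d-o(1)}\ge\sigma^{(d-5)(k-1)-o(1)}=(1/\varepsilon)^{\frac{(d-5)(k-1)}{d/2+k}-o(1)}.$$
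The exponent tends to $2k-2$ as $d\to\infty$. ∎

## 6. APPLICATIONS

**The Cost of Compensation.** Let OPT be the optimal expected SPMP profit, with the second stage solved exactly. Without compensation costs it equals $\mathcal E(\mathcal D)$. Let $F(k,\rho)$ be the supremum of $1-\mathrm{OPT}/\mathcal E(\mathcal D)$ over markets of rank $k$ with $0\le c\le\rho w$. Let $F_1(k,\rho)$ be the same supremum for unit payoffs.

Golovin's analysis gives $F(k,\rho)\le1-(1-\rho/2)/4k$, a bound that does not tend to zero with $\rho$. We obtain the true rate.

**THEOREM 6.1.** *Let $k\ge3$.*

*(i) For some absolute constant $C$, if $\ln(1/\rho)\ge Ck\ln^2k$, then $F(k,\rho)=\Theta\big(k\ln k/\ln(1/\rho)\big)$.*

*(ii) For fixed $k$, we have $F_1(k,\rho)=\rho^{1/(2k-1)\pm o(1)}$ as $\rho\to0$.*

**PROOF.** Notifying $H$ earns at least $\mathcal E(H)-\rho\operatorname{vol}(H)$. For (i), apply Theorem 3.2 with $\varepsilon$ equal to a large constant times $k\ln k/\ln(1/\rho)$. The volume is then at most $\rho^{-1/2}\mathcal E(\mathcal D)$, so $F\le\varepsilon+\sqrt\rho=O(\varepsilon)$. For (ii), Theorem 3.1 with $\varepsilon=\rho^{1/(2k-1)}$ gives $F_1\le\varepsilon\operatorname{polylog}(1/\varepsilon)$.

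For the lower bounds take $c=\rho w$. Notifying $H$ then earns exactly $(1+\rho)\mathcal E(H)-\rho\operatorname{vol}(H)$, which is at most $\mathcal E(H)$. To prove a loss of $\varepsilon$, it thus suffices to consider $\varepsilon$-sparsifiers.

For (i), use the market of Theorem 4.1 with $\varepsilon$ equal to a small constant times $k\ln k/\ln(1/\rho)$. The hypothesis on $\rho$ ensures that $\varepsilon\le\min\{\varepsilon_0,1/\ln k\}$. Every $\varepsilon$-sparsifier has volume at least $(2/\rho)\mathcal E(\mathcal D)$, and so makes no profit.

For (ii), fix $\zeta>0$ and use Theorem 5.1 with $\varepsilon=\rho^{1/(2k-1)+\zeta}$. For small $\rho$, every $\varepsilon$-sparsifier has $\rho\operatorname{vol}(H)\ge\rho^{1/(2k-1)}\mathcal E(\mathcal D)\ge(\rho+\varepsilon)\mathcal E(\mathcal D)$. It therefore earns at most $(1-\varepsilon)\mathcal E(\mathcal D)$. ∎

**Efficient Sparsification.** A sparsifier need not exhibit a good packing. So the hardness of Set Packing does not by itself prevent us from finding sparsifiers quickly. The selector supplies the missing argument, which applies even when all deals are certain.

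**THEOREM 6.2.** *There is a constant $\varepsilon_1>0$ with the following property. Suppose a deterministic polynomial time algorithm finds an $\varepsilon_1$-sparsifier of load $O(1)$ in every market of rank 3 with $w\equiv1$ and $p\equiv1$. Then unsatisfiability of formulas of length $q$ has nondeterministic circuits of size $q^{O(\log\log q)}$.*

**PROOF.** We use a lemma of Dell and van Melkebeek [12]. Suppose $T$ strings of length at most $n$, with $T$ polynomially bounded in $n$, can be mapped in polynomial time to $O(T\log T)$ bits that determine whether one of the strings belongs to a given language. Then that language is in coNP/poly.

Apply Lemma 4.4 with $\sigma=12^4$ and $d=\Theta(\log q)$, so that $q^2\le2^b\le q^{O(1)}$. Then $n=q^{\Theta(\log\log q)}$ and $s=\Theta(n)$. Take a binary code of length $s'=\Theta(s)$, with $s'\le s/2$, that has constant rate, constant relative distance and encoding circuits of linear size [30]. A message $y$ can hold $\Omega(s/q)$ formulas of length at most $q$.

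Group the first $2s'$ edges of $M_u$ into consecutive pairs. Let $M_{u,y}$ contain one edge from each pair, as dictated by the encoding of $y$. Let $\mathcal A$ consist of the sets $V(M_{u,y})$, each extended by a subset of $O(n)$ extra elements that encodes $u$, $y$, and a satisfying assignment of some formula in $y$.

A circuit of size $n\operatorname{polylog}n$ recognizes $\mathcal A$. It checks the assignment and encodes $y$. It then looks up the vector and shift of $u$, computes all phases, and uses sorting networks to list $M_{u,y}$ and compare its vertices with the input. Lemma 4.3 gives a selector with $K=O(Js')$ and $n\operatorname{polylog}n$ elements.

Given $T=\Theta(qn)$ formulas, distribute them among messages $y_u$, one for each $u$, filling unused places with unsatisfiable formulas. Form a market from the selector and the edges $f\times\{j\}$, for all $u$, all $f\in M_{u,y_u}$ and all $j\in[J]$.

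If some formula is satisfiable, Lemma 4.3(a) gives a packing of size $K+Js'$. Otherwise every member of $\mathcal A$ has $y\ne y_u$. Lemmas 4.3(b) and 4.4, with the distance of the code, then bound every packing by $K+(1-\Omega(1))Js'$.

For a small constant $\varepsilon_1$, an $\varepsilon_1$-sparsifier therefore determines which case holds. If its load is $O(1)$, it can be written with $n\operatorname{polylog}n=O(T)$ bits. Apply the lemma to satisfiability with formulas padded to length $n$. ∎

## 7. CONCLUSIONS AND OPEN PROBLEMS

Every stochastic packing market of bounded rank can be run at nearly full efficiency with a bounded expected number of commitments per element. For $k\ge3$, the worst-case number grows polynomially in $1/\varepsilon$ with unit payoffs and exponentially with arbitrary payoffs. Several questions remain.

1. *Fixed accuracy.* For a small fixed $\varepsilon$ and growing $k$, we place the optimal load between $k^{\Omega(k/\log\log k)}$ and $k^{O(k)}$. Which is correct?
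2. *Efficient sparsifiers.* What fraction of $\mathcal E(\mathcal D)$ can a polynomial time algorithm preserve with bounded load, if the second stage is solved exactly? Is the factor $O(k)$ of [21] optimal there?
3. *Simple hypergraphs.* Adding a private element to every deal removes parallel deals from our examples and raises the rank by one. Do the same lower bounds hold for simple hypergraphs with uniform $p$ without this increase?
4. *Correlated demand.* Lemma 2.4 uses independence both for sampling and for concentration. Which correlated distributions admit similar bounds?
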